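\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{example}{Example}[section]
\newenvironment{pf}[1][Proof]{\par\smallskip\noindent{\bf #1.}\ }{\hfill$\Box$\par\medskip}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\pa}{\operatorname{pa}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\re}{\operatorname{Re}}

\begin{document}

\title{{\bf The Olkin and Rubin Characterization for Decomposable Graphs and an Obstruction for All Other Graphs}}
\author{Claude}
\date{Autonomous unpublished manuscript}
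\maketitle

\begin{abstract}
We study the independence of sum and quotient for independent random
variables $X$ and $Y$ in the cone of partial covariance matrices of a
graph. For every decomposable graph we construct an explicit quotient,
in general nonlinear. When $X$ is not concentrated on a hyperplane, its
independence from $X+Y$ characterizes the generalized Wishart
distributions with a common scale, without density or invariance
assumptions. For every other graph we prove that the ratios
$\Delta(X)/\Delta(X+Y)$ and $\Delta(Y)/\Delta(X+Y)$, where $\Delta$ is
the largest determinant of a completion, cannot be jointly independent
of $X+Y$. This holds for all laws such that the support of $Y$ has
positive Lebesgue measure. By the same method, if the number of degrees
of freedom is at least the number of vertices, then the deviance,
Wilks' ratio and the normalized generalized variance of a Gaussian
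graphical model each have a parameter-free distribution if and only if
the graph is decomposable.
\end{abstract}

\noindent{\small{\it Keywords:} decomposable graph, Wishart distribution,
division algorithm, covariance selection, exact test.}

\section{Introduction}

In a Gaussian graphical model, the precision matrix vanishes outside
the edges of a graph $G$, and the sufficient statistic is the part of
the sample covariance matrix indexed by the vertices and the edges. It
has a Wishart distribution on a convex cone $\cQ$ attached to $G$. For
the complete graph, much of the exact distribution theory rests on one
fact: if $X$ and $Y$ are independent Wishart matrices with the same
scale, then $X$ can be divided by $X+Y$ in such a way that the quotient
is independent of $X+Y$. The present paper determines the graphs for
which this remains possible, and proves the corresponding
characterization for each of them.

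We first recall the earlier work. Lukacs \cite{Lu} proved that the
independence of $X+Y$ and $X/(X+Y)$ characterizes the gamma
distributions. Olkin and Rubin \cite{OR} obtained a matrix version, and
Casalis and Letac \cite{CL} a version on symmetric cones, both for a
quotient with an invariant distribution. Bobecka and Weso\l owski
\cite{BW} replaced invariance by the existence of regular densities;
see also Ko\l odziejek \cite{Ko}. With densities and the Cholesky
division, Hassairi, Lajmi and Zine \cite{HLZ} arrived at distributions
with a vector shape parameter. Boutouria \cite{Bo} and Boutouria,
Hassairi and Massam \cite{BHM} considered the Wishart distributions of
Andersson and Wojnar \cite{AW} on homogeneous cones, with graphical
models as the motivation in \cite{BHM}. In all these papers one divides
by means of an automorphism of the cone which sends $X+Y$ to the unit
element. The cone must then be homogeneous, and $\cQ$ already fails to
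be so for the chain with four vertices (see \cite{LM}). On the other
hand, Wishart distributions with several shape parameters exist for
every decomposable graph, by Letac and Massam \cite{LM} and Andersson
and Klein \cite{AK}.

We show that the right condition is decomposability. For a decomposable
graph we define a quotient which need not be linear in $X$, and we prove
that its independence from $X+Y$ characterizes these distributions
(Theorems \ref{th1} and \ref{th2}). The only regularity assumption is
that $X$ is not concentrated on a hyperplane.

Our main result, Theorem \ref{th3}, says that one cannot go further.
Let $\Delta(x)$ be the largest determinant of a positive definite
completion of $x\in\cQ$. If the pair $(\Delta(X),\Delta(Y))/\Delta(X+Y)$
is independent of $X+Y$ for some independent $X$ and $Y$ in $\cQ$, the
support of $Y$ having positive Lebesgue measure, then $G$ is
decomposable. No parametric form is assumed here. For Wishart variables
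with at least as many degrees of freedom as vertices, the same
conclusion follows from the existence of any measurable quotient valid
for two values of the degrees of freedom. It also follows if, for a
single such value, the deviance, Wilks' ratio or the normalized
generalized variance has a parameter-free law. The exact distribution
theory in the decomposable case is classical (see Porteous \cite{Po},
Eriksen \cite{Er} and Lauritzen \cite{La}), but we know of no earlier
proof of the converse. The closest result is the theorem, given by
Sturmfels and Uhler \cite{SU}, that the maximum likelihood estimate is
rational only for decomposable graphs. We do not use it.

The proof shows that independence forces the Laplace transform of $X$
to satisfy a linear differential equation of the second order. A
chordless cycle produces a singular point of this equation inside the
complex tube on which the Laplace transform is holomorphic. The order
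$r$ of vanishing of the transform at such points would have to satisfy
$r^2-2r+\frac5{12}=0$, which no integer does. Testing an exact formula
against its asymptotic expansion is an idea found in the work of
Daniels \cite{Da} and Bl\ae sild and Jensen \cite{BJ} on saddlepoint
formulas, and of Etingof, Kazhdan and Polishchuk \cite{EKP} on Fourier
transforms. The breakdown of such expansions at coalescing saddle
points is also classical \cite{CFU}.

In \S 2 we recall the distributions, define the quotient, and establish
two results on the determinant. In \S 3 we state and prove the three
theorems.

\section{The Wishart distribution on the cone of a graph}

The facts recalled here without proof can be found in \cite{De},
\cite{GJSW}, \cite{La} and \cite{AK}.

Let $G$ be a graph with vertices $1,\dots,d$, and let $\Omega$ be the
cone of real positive definite $d\times d$ matrices, with unit $e$. Let
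$\cH$ be the space of symmetric matrices $x$ such that $x_{ij}=0$
whenever $i\neq j$ are not adjacent. We put $\la x,y\ra=\tr(xy)$ and
denote by $\pi$ the orthogonal projection onto $\cH$. The sets
$$\cP=\Omega\cap\cH,\qquad \cQ=\pi(\Omega)$$
are open convex cones in $\cH$, and an element of $\cH$ is nonnegative
on $\cQ$ exactly when it is positive semidefinite. The map
$K\mapsto\pi(K^{-1})$ is an analytic diffeomorphism of $\cP$ onto $\cQ$.
Thus each $x\in\cQ$ has a unique completion $\hat x\in\Omega$ with
$\pi(\hat x)=x$ and $\hat x^{-1}\in\cP$, and this completion has the
largest determinant. We write
$$\Delta(x)=\det\hat x,\qquad
\ell(x)=\log\Delta(x)=\min_{K\in\cP}\{\la K,x\ra-\log\det K-d\}.$$
The function $\Delta$ is homogeneous of degree $d$, and
$\Delta(x)\le\prod_ix_{ii}$. The gradient of $\ell$ is
$\ell'(x)=\hat x^{-1}$, and its Hessian is negative definite.

Let $n\geq1$ be an integer, let $K\in\cP$, and let
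$M=\sum_{j=1}^n\xi_j\xi_j^\top$, where the $\xi_j$ are independent and
$N(0,(2K)^{-1})$. The law of $\pi(M)$ is the {\it Wishart distribution}
$W_{n,K}$. It can be written as
$$W_{n,K}(dx)=(\det K)^{n/2}e^{-\la K,x\ra}\mu_n(dx),
\qquad\mbox{where}\quad
\int e^{-\la K,x\ra}\mu_n(dx)=(\det K)^{-n/2}.$$
When $n\ge d$, the density of $M$ is proportional to
$(\det M)^{(n-d-1)/2}e^{-\la K,M\ra}$ on $\Omega$. Then $\mu_n$ has a
positive density on $\cQ$, and for each integer $r\ge0$
\begin{equation}\label{ratio}
\frac{d\mu_{n+r}}{d\mu_n}(x)=c_{n,r}\,E\big((\det M)^{r/2}\mid\pi(M)=x\big).
\end{equation}
The conditional law in (\ref{ratio}) does not depend on $K$ and has a
positive density on the set of positive definite completions of $x$.

The graph is {\it decomposable} if it has no chordless cycle of length
four or more. In that case we fix a numbering of the vertices for which
each set $\pa(i)=\{j<i:\ j\mbox{ is adjacent to }i\}$ is complete, and
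we let $p_i$ be the size of this set. For $x\in\cQ$, denote by $x_{<i}$
the submatrix on $\{1,\dots,i-1\}$, by $x_{\pa(i)}$ the submatrix on
$\pa(i)$, and by $x_{\pa(i),i}$ the column $(x_{ji})_{j\in\pa(i)}$. Put
$$b_i(x)=x_{\pa(i)}^{-1}x_{\pa(i),i},\qquad
a_i(x)=x_{ii}-b_i(x)^\top x_{\pa(i)}b_i(x).$$
These coordinates map $\cQ$ bijectively onto
$\prod_i\big((0,\infty)\times\R^{p_i}\big)$, and $\Delta=\prod_ia_i$.
Similarly, with $(e_i)$ the canonical basis of $\R^d$, the elements of
$\cP$ are exactly the matrices
$$K=\sum_{i=1}^dk_i(e_i-\beta_i)(e_i-\beta_i)^\top,\qquad
k_i>0,\quad\beta_i\in\R^{\pa(i)},$$
and $\det K=\prod_ik_i$. For $\lambda_i>p_i/2$, the {\it generalized
Wishart distribution} $GW_{\lambda,K}$ has a density on $\cQ$
proportional to
\begin{equation}\label{dens}
e^{-\la K,x\ra}\prod_{i=1}^da_i(x)^{\lambda_i-p_i/2-1}(\det x_{\pa(i)})^{-1/2}.
\end{equation}
Equivalently, for every $i$ and conditionally on $X_{<i}$, the
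variables $a_i(X)$ and $b_i(X)$ are independent, with
\begin{equation}\label{seq}
a_i(X)\sim\gamma(\lambda_i-p_i/2,\,k_i),\qquad
b_i(X)\sim N\big(\beta_i,(2k_iX_{\pa(i)})^{-1}\big).
\end{equation}
Here $\gamma(\alpha,k)$ is the gamma law with shape $\alpha$ and rate
$k$. When every $\lambda_i$ equals $n/2$, with $n\geq d$, we recover
$W_{n,K}$.

We now define the quotient, still for a decomposable graph. A {\it
division algorithm} is a choice, for each $i$, of a $p_i\times p_i$
matrix $J_i$ which depends measurably on $(x_{<i},y_{<i})$ and satisfies
$$J_i^\top J_i=\big(x_{\pa(i)}^{-1}+y_{\pa(i)}^{-1}\big)^{-1}.$$
For $x,y\in\cQ$ and $s=x+y$, the {\it quotient} is
$V(x,y)=(V_1,\dots,V_d)$, where
\begin{equation}\label{quot}
V_i=(u_i,z_i)=\left(\frac{a_i(x)}{a_i(s)},\
\frac{J_i\,(b_i(x)-b_i(y))}{\sqrt{a_i(s)}}\right).
\end{equation}
The usual formulas for pooling two regressions read
\begin{equation}\label{pool}
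\begin{split}
s_{\pa(i)}b_i(s)&=x_{\pa(i)}b_i(x)+y_{\pa(i)}b_i(y),\\
a_i(s)&=a_i(x)+a_i(y)+|J_i(b_i(x)-b_i(y))|^2.
\end{split}
\end{equation}
By induction on $i$, they show that $(x_{<i},y_{<i})$ and
$(s_{<i},V_1,\dots,V_{i-1})$ are measurable functions of each other. In
particular $(s,V)$ determines $(x,y)$. They also give
\begin{equation}\label{detratio}
\frac{\Delta(x)}{\Delta(s)}=\prod_iu_i,\qquad
\frac{\Delta(y)}{\Delta(s)}=\prod_i(1-u_i-|z_i|^2).
\end{equation}

\begin{example}\label{ex1}\rm
Let $G$ be complete. Write $s=LL^\top$ with $L$ lower triangular with
positive diagonal, and let $v=L^{-1}x(L^\top)^{-1}$ be the Cholesky
quotient. For
$$J_i=\big(v_{\pa(i)}^{-1}+(e-v)_{\pa(i)}^{-1}\big)^{-1/2}L_{\pa(i)}^\top$$
we have $V(x,y)=V(v,e-v)$, which is a one-to-one function of $v$.
\end{example}

\begin{example}\rm
Let $G$ be the chain $1-2-\cdots-d$, whose cone is not homogeneous when
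$d\geq4$. Take $J_i>0$. Then $V_1=x_{11}/s_{11}$, and for $j=i-1\geq1$,
$$u_i=\frac{x_{ii}-x_{ij}^2/x_{jj}}{s_{ii}-s_{ij}^2/s_{jj}},\qquad
z_i=\frac{x_{ij}y_{jj}-y_{ij}x_{jj}}
{\sqrt{x_{jj}y_{jj}(s_{ii}s_{jj}-s_{ij}^2)}}.$$
\end{example}

We return to an arbitrary graph and examine the determinant at complex
points. Let $K$ be an invertible element of the complexification of
$\cH$, to which $\la\cdot,\cdot\ra$ is extended bilinearly. The Hessian
of $-\log\det K$ is the symmetric bilinear form
$$g(u,v)=\tr(K^{-1}uK^{-1}v).$$
We put $T=-g'$ and $R=g''$, which are symmetric tensors of orders three
and four. The map $m(K)=\pi(K^{-1})$ then satisfies
\begin{equation}\label{mder}
m'=-g,\qquad m''=T,\qquad g(K,v)=\la m(K),v\ra.
\end{equation}
We call $K$ a {\it fold} if the kernel of $g$ is spanned by one vector
$v\ne0$ and $T(v,v,v)\neq0$. A nonzero complex multiple of a fold is a
fold.

\begin{prop}\label{fold}
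If $G$ is not decomposable, there is a fold $K$ with $\re K\in\cP$.
\end{prop}

\begin{pf}
Suppose first that $G$ is the cycle $1,2,\dots,k,1$, with $k\geq4$ and
adjacency matrix $A$. Then $\dim\cH=2k$. Take complex numbers
$\tau_1,\dots,\tau_k$, indexed modulo $k$, with $\sinh\tau_i\neq0$, and
put $h=\frac12\sum_i\tau_i$. Define a symmetric matrix $C$ and an
element $N$ of the complexification of $\cH$ by
$$C_{ij}=\cosh(h-\tau_i-\cdots-\tau_{j-1})\qquad(1\leq i\le j\leq k),$$
$$N_{ii}=\coth\tau_{i-1}+\coth\tau_i,\qquad N_{i,i+1}=-1/\sinh\tau_i.$$
The identity
$\cosh t\,\coth\tau-\cosh(t\mp\tau)/\sinh\tau=\pm\sinh t$ gives
$NC=2\sinh h\cdot e$. Hence, if $\sinh h\neq0$ and
$D=\mathrm{diag}(D_1,\dots,D_k)$ is invertible, the matrix
$K=(DCD)^{-1}$ lies in the complexification of $\cH$, and
\begin{equation}\label{cyc}
m(K)_{ii}=D_i^2\cosh h,\qquad m(K)_{i,i+1}=D_iD_{i+1}\cosh(h-\tau_i).
\end{equation}

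Take all $\tau_i$ equal to a number $\tau$ with $\re\tau\neq0$, and
all $D_i$ equal, with $D_i^2\cosh h=1$. Note that $\sinh c\tau$ and
$\cosh c\tau$ do not vanish for real $c\neq0$. We obtain the curve
$$K(\tau)=\frac{\coth(k\tau/2)}{2\sinh\tau}\,(2\cosh\tau\cdot e-A),$$
along which
$$m(K(\tau))=e+f(\tau)A,\qquad
f(\tau)=\frac{\cosh((k/2-1)\tau)}{\cosh(k\tau/2)}.$$
At a point of this curve, vary the $D_i$ and the $\tau_i$ while keeping
$h$ fixed. Since $\cosh h$ and $\sinh(h-\tau)$ are not zero, the map
(\ref{cyc}) has an injective differential in these $2k-1$ variables.
Thus $g$ has rank at least $2k-1$ at $K(\tau)$. Moreover
$$f'(\tau)=-\frac{\sinh((k-1)\tau)+(k-1)\sinh\tau}{2\cosh^2(k\tau/2)}
=-\frac{\big(U_{k-2}(\cosh\tau)+k-1\big)\sinh\tau}{2\cosh^2(k\tau/2)},$$
where $U_{k-2}$ is the Chebyshev polynomial of the second kind. For
real $z$ we have $|U_{k-2}(z)|=k-1$ only at $z=\pm1$. Also
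$U_{k-2}(1)=k-1$ and $U_{k-2}'(-1)\neq0$. The polynomial $U_{k-2}+k-1$
therefore has at most one real root, counted with multiplicity. Its
degree is at least two, so it has a nonreal root $z=\cosh\tau_*$, and
necessarily $\re\tau_*\neq0$. We get
$$f'(\tau_*)=0,\qquad f''(\tau_*)=-(k-1)f(\tau_*)\neq0.$$

Put $v=K'(\tau_*)=\alpha e+\beta A$. The ratio of the diagonal entries
of $K(\tau)$ to its edge entries is $-2\cosh\tau$, whose derivative is
not zero. Hence $v\neq0$. As $f'(\tau_*)=0$, the vector $v$ spans the
kernel of $g$. By (\ref{mder}),
$0=\la m,v\ra=k(\alpha+2\beta f(\tau_*))$, so $\beta\neq0$.
Differentiating $m(K(\tau))$ twice and pairing with $v$ gives
$$T(v,v,v)=f''(\tau_*)\la A,v\ra=2k\beta f''(\tau_*)\neq0.$$
Thus $2ze-A$ is a fold. One of its two multiples by $\pm\sqrt{-1}$ has
real part $2|\mathrm{Im}\,z|\,e$. We call this multiple $K_0$.

In the general case, let $\Gamma$ be a chordless cycle of $G$ of length
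$k\ge4$. Let $K$ be block diagonal, equal to $K_0$ on $\Gamma$ and to
the identity on the other vertices. Split $\cH$ into the matrices
supported on $\Gamma$, those supported on its complement, and, for each
vertex $j\notin\Gamma$, those supported on the edges from $j$ to
$\Gamma$. These subspaces are orthogonal for $g$. On the first, $g$ is
the form studied above. On the second it is $\tr(uv)$. On the subspace
attached to $j$, its matrix is twice the principal submatrix of
$K_0^{-1}$ indexed by the neighbours of $j$ in $\Gamma$. This submatrix
is invertible, because $\re(w^*K_0^{-1}w)>0$ for every complex vector
$w\neq0$. So the kernel of $g$ is still spanned by $v$, and $T(v,v,v)$
has the same value at $K$ as at $K_0$.
\end{pf}

Choose an orthonormal basis of $\cH$, let $(g^{ab})$ be the inverse of
the matrix of $g$, and sum over repeated indices. Put
$t_a=g^{bc}T_{abc}$ and
$$B=\frac14g^{ab}t_at_b+\frac16g^{aa'}g^{bb'}g^{cc'}T_{abc}T_{a'b'c'}
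-\frac14g^{ab}g^{a'b'}R_{aba'b'}.$$
This is the combination of cumulants which gives the Bartlett correction
in Lawley's formula \cite{Law}. We shall need the operator
$$\cD F=g^{ab}\partial_a\partial_bF+g^{ab}t_a\,\partial_bF+BF.$$

\begin{prop}\label{nosol}
Suppose that $G$ is not decomposable, and let $\sigma\in\overline{\cP}$.
If $F$ is holomorphic on the tube $\{K:\ \re K\in\sigma+\cP\}$ and
$\cD F=cF$ on $\sigma+\cP$ for a constant $c$, then $F=0$.
\end{prop}

\begin{pf}
Every $K$ in the tube is invertible. Put $\delta=\det g$. By analytic
continuation, $\cD F=cF$ at all points of the tube where $\delta\neq0$.
A large positive multiple $K_*$ of the fold of Proposition \ref{fold}
lies in the tube. At $K_*$ the adjugate of $g$ is $(\eta\,v^av^b)$ for
some $\eta\neq0$, and
$$\partial_v\delta=-w,\qquad\mbox{where}\quad w=\eta\,T(v,v,v)\neq0.$$
Thus $\delta$ can be taken as one of the local coordinates near $K_*$,
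and all nearby zeros of $\delta$ are folds.

Suppose that $F\neq0$. Near $K_*$ write $F=\delta^rF_0$, where $r\ge0$ is
an integer and the holomorphic function $F_0$ does not vanish identically
on $\{\delta=0\}$. After moving $K_*$ slightly on this hypersurface, we
may assume that $F_0(K_*)\neq0$. When $K\to K_*$ with $\delta\neq0$,
$$\delta g^{ab}\to\eta\,v^av^b,\qquad
\delta\,\frac{\partial_aF}F\to r\,\partial_a\delta,\qquad
\delta^2\,\frac{\partial_a\partial_bF}F\to
r(r-1)\,\partial_a\delta\,\partial_b\delta.$$
The term of $B$ which contains $R$ is $O(\delta^{-2})$. It follows that
$$\delta^3\,\frac{\cD F}F\ \longrightarrow\
\eta w^2\Big(r(r-1)-r+\frac14+\frac16\Big)
=\eta w^2\Big(r^2-2r+\frac5{12}\Big).$$
This limit is not zero, since $r$ is an integer. But
$\delta^3\cD F/F=c\delta^3\to0$.
\end{pf}

\section{Main characterization results}

The first two theorems concern a decomposable graph, with a numbering as
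in \S 2 and an arbitrary division algorithm.

\begin{theorem}\label{th1}
Let $G$ be decomposable, and let $X\sim GW_{\lambda,K}$ and
$Y\sim GW_{\lambda',K}$ be independent. Then $X+Y$ and the components
$V_1,\dots,V_d$ of $V(X,Y)$ are mutually independent, and
$X+Y\sim GW_{\lambda+\lambda',K}$.
\end{theorem}

The converse requires no density, no moment and no invariance.

\begin{theorem}\label{th2}
Let $G$ be decomposable, and let $X$ and $Y$ be independent random
variables in $\cQ$ such that $X$ is not concentrated on an affine
hyperplane. If $V(X,Y)$ is independent of $X+Y$, then
$X\sim GW_{\lambda,K}$ and $Y\sim GW_{\lambda',K}$ for some $\lambda$,
$\lambda'$ and a common $K\in\cP$.
\end{theorem}

We now come to the main result, in which the graph is arbitrary.

\begin{theorem}\label{th3}
Let $G$ be a graph with $d$ vertices, and fix integers $n\geq d$ and
$n'\geq1$. The following statements are equivalent.
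\begin{itemize}
\item[(i)] $G$ is decomposable.
\item[(ii)] There exist independent random variables $X$ and $Y$ in
$\cQ$ such that the support of $Y$ has positive Lebesgue measure and
$$\left(\frac{\Delta(X)}{\Delta(X+Y)},\ \frac{\Delta(Y)}{\Delta(X+Y)}\right)
\quad\mbox{is independent of}\quad X+Y.$$
\item[(iii)] There exists a measurable map $V$ on $\cQ\times\cQ$ such
that $(x,y)$ is a measurable function of $(x+y,V(x,y))$, and such that
$V(X,Y)$ is independent of $X+Y$ whenever $X\sim W_{n_1,e}$ and
$Y\sim W_{n_2,e}$ are independent and $n_1,n_2\in\{n,n+n'\}$.
\item[(iv)] For independent $X\sim W_{n,K}$ and $Y\sim W_{n',K}$, the
law of $\Delta(X)/\Delta(X+Y)$ does not depend on $K\in\cP$.
\item[(v)] For $X\sim W_{n,K}$, the law of $\Delta(X)\det K$ does not
depend on $K\in\cP$.
\item[(vi)] For the matrix $M$ of \S 2, with $n$ degrees of freedom, the
law of $\det M/\Delta(\pi(M))$ does not depend on $K\in\cP$.
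\end{itemize}
\end{theorem}

A few comments precede the proofs. The statistic in (iv) is Wilks' ratio
for a linear hypothesis on the means in the graphical model. The one in
(v) is, up to a constant factor, the estimated generalized variance
divided by the true one. The one in (vi) is a monotone function of the
deviance of the model.

Some condition on the support is needed in (ii), since gamma multiples
of a fixed point of $\cQ$ have the stated independence for every graph.
In (iii), a single value of the degrees of freedom would not suffice.
Indeed, for fixed laws, the successive conditional distribution functions
of the coordinates of $X$ given $X+Y$ provide, up to null sets, a quotient
on any graph. Finally, by Example \ref{ex1}, Theorem \ref{th2} for the
complete graph is a statement about the Cholesky quotient, and for $d=1$
it is the theorem of Lukacs.

We need four lemmas. In the first, ``constant'' means independent of
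$\theta$.

\begin{lemma}\label{mom}
Let $Z_1,Z_2,Z$ be positive random variables and $(P_\theta)$ a family of
probabilities. Suppose that, under each $P_\theta$, the variables $Z_1$
and $Z_2$ are independent and have moments of all orders, and that
$(Z_1/Z,Z_2/Z)$ is independent of $Z$, with a law which does not depend
on $\theta$. Then for each integer $j\ge0$, the moments $E_\theta Z_1^j$,
$E_\theta Z_2^j$ and $E_\theta Z^j$ are positive constant multiples of
$(E_\theta Z)^j$.
\end{lemma}

\begin{pf}
We have $E_\theta Z_1^i\,E_\theta Z_2^j=c_{ij}E_\theta Z^{i+j}$ with
constants $0<c_{ij}<\infty$. The cases $i=0$ and $j=0$ show that the
moments of $Z_1$, $Z_2$ and $Z$ of the same order are proportional. The
case $j=1$ then shows that $E_\theta Z^{i+1}$ is a constant multiple of
$E_\theta Z^i\,E_\theta Z$.
\end{pf}

The second lemma treats one vertex of a decomposable graph.

\begin{lemma}\label{vertex}
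Let $p\geq0$, let $A$ and $A'$ be positive definite $p\times p$ matrices,
and let $(a,b)$ and $(a',b')$ be independent random elements of
$(0,\infty)\times\R^p$. Put
$$u=Ab+A'b',\qquad t=a+a'+b^\top Ab+b'^\top A'b',\qquad
w=t-u^\top(A+A')^{-1}u.$$
Suppose that $(a/w,(b-b')/\sqrt w)$ is independent of $(u,t)$. Then
either $a,b,a',b'$ are almost surely constant, or they are mutually
independent and
$$a\sim\gamma(\alpha,k),\quad a'\sim\gamma(\alpha',k),\quad
b\sim N\Big(\beta,\frac{\Pi A^{-1}}{2k}\Big),\quad
b'\sim N\Big(\beta,\frac{\Pi A'^{-1}}{2k}\Big)$$
for some $\alpha,\alpha',k>0$, some $\beta\in\R^p$ and some matrix $\Pi$
with $\Pi^2=\Pi$.
\end{lemma}

\begin{pf}
Put $\delta=b-b'$. As in (\ref{pool}),
$w=a+a'+\delta^\top(A^{-1}+A'^{-1})^{-1}\delta$. Hence the vector
$(a/w,a'/w,\delta/\sqrt w)$ is bounded and independent of $(u,t)$. For
$\eta\in\R^p$ and $\tau>0$, we multiply the probability by
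$\exp(\eta^\top u-\tau t)$ and normalize. Expectations below refer to
these tilted probabilities. Under each of them all moments are finite,
the two pairs are independent, and the bounded vector keeps its law and
is independent of $w$.

Apply Lemma \ref{mom} to $\sqrt a$, $\sqrt{a'}$ and $\sqrt w$, and put
$\rho=E\sqrt w$. It follows that each homogeneous polynomial of degree
$j$ in $(\sqrt a,\sqrt{a'},\delta)$ has expectation $c\rho^j$, with $c$
independent of $(\eta,\tau)$. In particular, $Ea$ is a positive multiple
of $\rho^2$, while
$$\nabla_\eta Ea=A\Cov(b,a)=A\Cov(\delta,a)$$
is a constant vector times $\rho^3$. So $1/\rho$ is an affine function of
$\eta$. Being positive on $\R^p$, it does not depend on $\eta$.

Thus the moments of $a$ do not depend on $\eta$. By uniqueness of Laplace
transforms, $E(a^j\mid b)=Ea^j$ for all $j$. Since $a$ has an exponential
moment after tilting, $a$ and $b$ are independent. The same holds for
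$a'$ and $b'$. The weight is a product of functions of the four
variables, so they are also independent under the original probability.

The mean of $\delta$ does not depend on $\eta$ either. Differentiating it
gives $\Cov(b)A=\Cov(b')A'$. On the other hand
$\Cov(b)+\Cov(b')=\Cov(\delta)$ is a constant matrix times $\rho^2$.
Therefore, for a constant matrix $N$,
\begin{equation}\label{covs}
\Cov(b)=\rho^2NA^{-1},\qquad \Cov(b')=\rho^2NA'^{-1}.
\end{equation}
As these covariances do not depend on $\eta$, the vectors $b$ and $b'$
are Gaussian, possibly degenerate, under each tilted probability.

Next, $-\partial_\tau Ea=\Var a$ is a constant multiple of $\rho^4$. Hence
$\rho^{-2}$ is an affine nondecreasing function of $\tau$. If it is
constant, then $a$ and $a'$ have variance zero. Since $a/w$ is independent
of $w$, the variable $w$ is then constant. The Gaussian vector $\delta$ is
thus bounded, hence constant, and so are $b$ and $b'$.

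Otherwise $Ea=\alpha/(k+\tau)$ and $Ea'=\alpha'/(k+\tau)$ with $k\geq0$.
The Laplace transform of the original law of $a$ is then proportional to
$(k+\tau)^{-\alpha}$. It is bounded, so $k>0$ and
$a\sim\gamma(\alpha,k)$. Likewise $a'\sim\gamma(\alpha',k)$. In
(\ref{covs}) write $\rho^2N=\Pi/(2(k+\tau))$. For the Gaussian vector $b$
we have
$$\partial_\tau\Cov(b)=-2\Cov(b)A\Cov(b),\qquad
\partial_\tau Eb=-2\Cov(b)A\,Eb,$$
and similarly for $b'$. The first equation gives $\Pi^2=\Pi$. The second
gives $\partial_\tau E\delta=-\Pi E\delta/(k+\tau)$. But $E\delta$ is a
constant vector times $(k+\tau)^{-1/2}$, so that
$\Pi E\delta=\frac12E\delta$. This forces $E\delta=0$. We conclude by
taking $\eta=0$ and letting $\tau\downarrow0$.
\end{pf}

The last two lemmas hold for any graph. A dot denotes the complete
contraction of two tensors of the same order.

\begin{lemma}\label{expan}
Let $\Theta\subset\cH$ be a nonempty open convex set, let $q>0$, and let
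$\nu$ be a positive measure on $\cQ$. Suppose that, for real functions
$\kappa$ and $\chi$ and positive constants $C_j$,
\begin{equation}\label{power}
\int\Delta(x)^{jq}e^{-\la\theta,x\ra}\nu(dx)
=C_j\,e^{\kappa(\theta)+jq\chi(\theta)},\qquad
\theta\in\Theta,\ j=0,1,2,\dots
\end{equation}
Put $\kappa_r=(-1)^r\kappa^{(r)}$, $\chi_r=(-1)^r\chi^{(r)}$ and
$m=\chi_1$. Suppose that $m(\theta)\in\cQ$ for all $\theta$, and put
$\ell_r=\ell^{(r)}(m)$. Then the following functions are constant on
$\Theta$:
\begin{align}
&\ell(m)-\chi,\label{c0}\\
&\ell_1\cdot\kappa_1+\tfrac12\,\ell_2\cdot\chi_2,\label{c1}\\
&\tfrac12\,\ell_2\cdot(\kappa_2+\kappa_1\otimes\kappa_1)
+\tfrac12\,\ell_3\cdot(\chi_2\otimes\kappa_1)
+\tfrac16\,\ell_3\cdot\chi_3
+\tfrac18\,\ell_4\cdot(\chi_2\otimes\chi_2).\label{c2}
\end{align}
\end{lemma}

\begin{pf}
The cases $j=0$ and $j=1$ show that $\kappa$ and $\chi$ are analytic. Let
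$s=jq$, and let $X$ have the law proportional to
$\Delta^se^{-\la\theta,\cdot\ra}\nu$. Its cumulant of order $r$ is
$\kappa_r+s\chi_r$. For $D=X/s-m$, fixed $\theta$ and $j\to\infty$, this
gives
\begin{align*}
ED&=s^{-1}\kappa_1,\\
ED^{\otimes2}&=s^{-1}\chi_2+s^{-2}(\kappa_2+\kappa_1\otimes\kappa_1),\\
ED^{\otimes3}&=s^{-2}(\chi_3+3\chi_2\otimes\kappa_1)+O(s^{-3}),\\
ED^{\otimes4}&=3s^{-2}\chi_2\otimes\chi_2+O(s^{-3}),
\end{align*}
where the products are symmetrized. It also gives $E|D|^r=O(s^{-r/2})$
for every $r>0$. If a function $f$ on $\cQ$ is smooth near $m$ and bounded
in absolute value by a polynomial, we may therefore replace it in
$Ef(X/s)$ by its Taylor polynomial of degree four at $m$, with an error
$O(s^{-5/2})$.

By (\ref{power}), for each integer $i\geq0$,
\begin{equation}\label{free}
E\,\Delta(X/s)^{iq}=s^{-idq}\,\frac{C_{j+i}}{C_j}\,e^{iq\chi(\theta)}.
\end{equation}
For $i=1$ the left side tends to $\Delta(m)^q$. Hence (\ref{c0}) is
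constant. Now take
$$f(x)=\frac1q\sum_{i=1}^4\frac{(-1)^{i-1}}i
\left(\frac{\Delta(x)^q}{\Delta(m)^q}-1\right)^i.$$
By (\ref{free}) and the constancy of (\ref{c0}), $Ef(X/s)$ does not depend
on $\theta$. The functions $f$ and $\ell-\ell(m)$ have the same Taylor
polynomial of degree four at $m$. Thus (\ref{c1}) and (\ref{c2}) are the
coefficients of $s^{-1}$ and $s^{-2}$ in the expansion of $Ef(X/s)$, and
they are constant.
\end{pf}

\begin{lemma}\label{gamma}
Let $\sigma\in\overline{\cP}$ and $q>0$. Let $\nu$ be a nonzero positive
measure on $\cQ$ whose Laplace transform
$F(K)=\int e^{-\la K,x\ra}\nu(dx)$ is finite on $\sigma+\cP$. If there are
constants $C_j$ such that
\begin{equation}\label{gam}
\int\Delta(x)^{jq}e^{-\la K,x\ra}\nu(dx)=C_j\,F(K)(\det K)^{-jq},\qquad
K\in\sigma+\cP,\ j=0,1,2,\dots,
\end{equation}
then $G$ is decomposable.
\end{lemma}

\begin{pf}
Apply Lemma \ref{expan} with $\kappa=\log F$ and $\chi=-\log\det$. Then
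$m=\pi(K^{-1})$, $\chi_2=g$, $\chi_3=T$ and $\ell_1=K$. We differentiate
the last identity with respect to $m$, using $dm=-g\,dK$. With indices
raised by means of $g^{ab}$, we find
$$\ell_2^{ab}=-g^{ab},\qquad \ell_3^{abc}=T^{abc},$$
$$\ell_4^{abcf}=R^{abcf}-T^{af}{}_hT^{hbc}-T^{bf}{}_hT^{hac}-T^{cf}{}_hT^{hab}.$$
Therefore
$$\tfrac16\,\ell_3\cdot\chi_3+\tfrac18\,\ell_4\cdot(\chi_2\otimes\chi_2)
=\tfrac16T^{abc}T_{abc}
+\tfrac18\big(g^{ab}g^{cf}R_{abcf}-2T^{abc}T_{abc}-t^at_a\big)=-\tfrac12B.$$
Also $\kappa_1=-F'/F$ and $\kappa_2+\kappa_1\otimes\kappa_1=F''/F$. Thus
(\ref{c2}) equals $-\cD F/(2F)$, and $\cD F=cF$ for a constant $c$. The
Laplace transform $F$ is holomorphic on the tube over $\sigma+\cP$ and is
not zero. Proposition \ref{nosol} completes the proof.
\end{pf}

In the three proofs below we write $S=X+Y$.

\begin{pf}[Proof of Theorem \ref{th1}]
Condition on $(X_{<i},Y_{<i})$ and put $\zeta=J_i(b_i(X)-b_i(Y))$. By
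(\ref{seq}) and (\ref{pool}), the Gaussian vectors $b_i(S)$ and $\zeta$
are uncorrelated. Hence $a_i(X)$, $a_i(Y)$, $\zeta$ and $b_i(S)$ are
independent. The coordinates of $\zeta$ are independent and
$N(0,1/(2k_i))$, and $b_i(S)\sim N(\beta_i,(2k_iS_{\pa(i)})^{-1})$. If
$p_i>0$, then $|\zeta|^2\sim\gamma(p_i/2,k_i)$, independently of the
direction of $\zeta$.

A sum of independent gamma variables with the same rate is independent of
the proportions of its terms. So $V_i$, $a_i(S)$ and $b_i(S)$ are
conditionally independent, with
$a_i(S)\sim\gamma(\lambda_i+\lambda_i'-p_i/2,k_i)$, and the law of $V_i$
does not depend on the conditioning. The conditional law of
$(a_i(S),b_i(S))$ depends only on $S_{<i}$ and has the form (\ref{seq}).
The theorem follows by induction on $i$.
\end{pf}

\begin{pf}[Proof of Theorem \ref{th2}]
We prove (\ref{seq}) for $X$ and $Y$, with common $k_i$ and $\beta_i$, by
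induction on $i$. Write $V_{<i}=(V_1,\dots,V_{i-1})$ and
$X_{(i)}=(X_{\pa(i),i},X_{ii})$, and define $Y_{(i)}$ and $S_{(i)}$ in the
same way.

Conditioning on $(X_{<i},Y_{<i})$ is the same as conditioning on
$(S_{<i},V_{<i})$. Under this conditioning, $X_{(i)}$ and $Y_{(i)}$ are
independent, with laws which depend only on $X_{<i}$ and only on $Y_{<i}$,
respectively. By hypothesis, $S_{(i)}$ and $V_i$ are also conditionally
independent, with laws which depend only on $S_{<i}$ and only on $V_{<i}$.
Lemma \ref{vertex} therefore applies to almost all the conditional laws,
with $A=X_{\pa(i)}$, $A'=Y_{\pa(i)}$ and $(u,t)=S_{(i)}$.

A quantity which is almost surely a function of $X_{<i}$ alone, and also
of $Y_{<i}$ alone, is almost surely constant. The alternative which holds
in the lemma can be read from either of the two conditional laws, so it is
almost surely the same.

Suppose that it is the first. Then $X_{(i)}=f_1(X_{<i})$,
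$Y_{(i)}=f_2(Y_{<i})$ and $S_{(i)}=f_3(S_{<i})$ for measurable functions
$f_1,f_2,f_3$, which are constants if $i=1$. For $i>1$, the induction
hypothesis shows that $X_{<i}$ and $Y_{<i}$ have positive densities on
their cone. So Pexider's equation $f_1(x)+f_2(y)=f_3(x+y)$ holds almost
everywhere on the square of that cone. Its measurable solutions are almost
everywhere affine. Thus $X$ is concentrated on an affine hyperplane, which
is excluded.

Hence the second alternative holds. The parameters $k$, $\beta$ and $\Pi$
can be read from either conditional law, so they are constants. The vector
$X_{\pa(i),i}-X_{\pa(i)}\beta=A(b_i(X)-\beta)$ is conditionally centered,
with covariance $A\Pi/(2k)=\Pi^\top A/(2k)$. It thus lies in the range of
$\Pi^\top$. Since $X$ satisfies no linear relation, $\Pi$ is the identity.

It remains to consider $\alpha=\alpha(X_{<i})$ and
$\alpha'=\alpha'(Y_{<i})$. Conditionally,
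$(u_i,1-u_i-|z_i|^2,|z_i|^2)$ has the Dirichlet law with parameters
$(\alpha,\alpha',p_i/2)$, the last entry being omitted if $p_i=0$. So
$\alpha$ is a function of $V_{<i}$, and is independent of $S$. For
bounded measurable $\psi$ and $\theta\in\cP$, we cancel
$Ee^{-\la\theta,Y\ra}$ in
$E(\psi(\alpha)e^{-\la\theta,S\ra})=E\psi(\alpha)\,Ee^{-\la\theta,S\ra}$
and get
$$E\big(\psi(\alpha)e^{-\la\theta,X\ra}\big)=E\psi(\alpha)\,Ee^{-\la\theta,X\ra}.$$
Thus $\alpha$ is independent of $X$. Being a function of $X$, it is
constant. The same holds for $\alpha'$. This proves (\ref{seq}), with
$\lambda_i=\alpha+p_i/2$ and $\lambda_i'=\alpha'+p_i/2$.
\end{pf}

\begin{pf}[Proof of Theorem \ref{th3}]
We first show that (i) implies the other statements. We then derive
(\ref{gam}) from each of them, so that Lemma \ref{gamma} gives (i).

\smallskip
\noindent{\it Consequences of (i).} Statements (ii) and (iii) follow from
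Theorem \ref{th1} and (\ref{detratio}). By (\ref{seq}),
$\Delta(X)\det K=\prod_ik_ia_i(X)$ is a product of independent gamma
variables with rate one, which gives (v). By (\ref{dens}),
$\Delta^j\mu_N\propto\mu_{N+2j}$ for all integers $N\geq d$ and $j\geq0$.
Hence $(\Delta^j\mu_n)*\mu_{n'}\propto\Delta^j\mu_{n+n'}$. This says that
the conditional moments of $\Delta(X)/\Delta(S)$ given $S$ are constants
which do not depend on $K$. By (\ref{ratio}), the same is true of
$\det M/\Delta(\pi(M))$ given $\pi(M)$. Both ratios lie in $[0,1]$, so (iv)
and (vi) follow.

\smallskip
\noindent{\it (ii) implies (i).} For $\theta\in\cP$, let $P_\theta$ be the
probability obtained by tilting with $e^{-\la\theta,S\ra}$. Lemma
\ref{mom} applies to $\Delta(X)$, $\Delta(Y)$ and $\Delta(S)$. It shows
that the laws of $X$, $Y$ and $S$ all satisfy (\ref{power}) on
$\Theta=\cP$, with $q=1$ and with the same function
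$\chi(\theta)=\log E_\theta\Delta(S)$. The corresponding functions
$\kappa^X$, $\kappa^Y$ and $\kappa^S=\kappa^X+\kappa^Y$ are the logarithms
of their Laplace transforms. We have to identify $\chi$.

Let $P_{j,\theta}$ be $P_\theta$ tilted further by $\Delta(X)^j$. Under
this probability, $X$ has mean $\kappa_1^X+jm$ and covariance
$\kappa_2^X+j\chi_2$. Letting $j\to\infty$, we see that
$m\in\overline{\cQ}$ and that $\chi_2$ is positive semidefinite.

We claim that $m(\theta)\in\cQ$. Otherwise $\la v,m(\theta)\ra=0$ for a
nonzero positive semidefinite $v\in\cH$. The nonnegative variable
$\la v,X\ra$ then has the same mean under all the $P_{j,\theta}$, so its
laws are tight. Put $U=\Delta(X)/\Delta(S)\in(0,1]$. Since
$\Delta(X)^j=U^j\Delta(S)^j$ and $U$ is independent of $S$, the law of $U$
under $P_{j,\theta}$ is its original law tilted by $U^j$. Hence $U$
converges in probability to its essential supremum, which is positive.
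The law of $Y$ under $P_{j,\theta}$ does not depend on $j$. If $Y'$ has
this law and is independent of $(X,Y)$, we conclude that
\begin{equation}\label{tozero}
\ell(X+Y')-\ell(X+Y)\longrightarrow0\quad\mbox{in probability as }j\to\infty.
\end{equation}
By the theorem of Steinhaus, the differences of points in the support of
$Y$ fill a neighbourhood of zero. So, for some $\varepsilon>0$, the event
$\{Y'-Y-\varepsilon e\in\cQ\}$ has a positive probability, which does not
depend on $j$. On this event, with $Z=X+Y'$, the concavity of $\ell$ gives
$$\ell(X+Y')-\ell(X+Y)\ \geq\ \la\hat Z^{-1},Y'-Y\ra\ \geq\
\varepsilon\tr\hat Z^{-1}\ \geq\ \frac{\varepsilon\tr v}{\la v,Z\ra}.$$
The last inequality holds because $\la v,Z\ra=\tr(v\hat Z)$ is at least
$\tr v$ times the smallest eigenvalue of $\hat Z$. As the laws of
$\la v,Z\ra$ are tight, this contradicts (\ref{tozero}). The claim is
proved.

Lemma \ref{expan} now applies to $X$, $Y$ and $S$. Put
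$$K(\theta)=\ell'(m(\theta))\in\cP,\qquad H=-\ell''(m(\theta)).$$
The derivative of $K$ is $K'=H\chi_2$. Since $H$ is positive definite,
$K'$ is diagonalizable with nonnegative eigenvalues, and its kernel is
that of $\chi_2$. Add the constants (\ref{c1}) for $X$ and $Y$ and
subtract the one for $S$. This shows that $\ell_2\cdot\chi_2$ is constant.
Hence, for some constant $\alpha$,
\begin{equation}\label{two}
\tr K'(\theta)\ \mbox{ is constant},\qquad
\la K(\theta),\kappa_1^Y(\theta)\ra=\alpha.
\end{equation}
Differentiating (\ref{c0}) gives $\chi_2K=m$, and the homogeneity of
$\ell'$ gives $Hm=K$. Thus $K'K=K$. Along an integral curve of the vector
field $K$, the vector $K$ is therefore multiplied by $e^t$ in time $t$.
Consequently, for $u\geq0$,
$$K(\theta_u)=(1+u)K(\theta),\qquad\mbox{where}\quad
\theta_u=\theta+uK(\theta)\in\cP.$$
Differentiating in $\theta$, we get
$K'(\theta_u)(\mathrm{Id}+uK'(\theta))=(1+u)K'(\theta)$. If $\omega_i$ are
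the eigenvalues of $K'(\theta)$, it follows from (\ref{two}) that
$$\sum_i\frac{(1+u)\omega_i}{1+u\omega_i}$$
does not depend on $u$. An eigenvalue other than $0$ and $1$ would give
this rational function a pole. So $K'$ is a projection, and its rank is
constant by (\ref{two}).

We show that its kernel is zero. By (\ref{two}),
$\la K(\theta),\kappa_1^Y(\theta_u)\ra=\alpha/(1+u)$. As $K(\theta)\in\cP$
and $\kappa_1^Y(\theta_u)=E_{\theta_u}Y\in\cQ$, this implies
$\kappa_1^Y(\theta_u)\to0$ when $u\to\infty$. By integration it also gives
$$\kappa^Y(\theta+uK(\theta))=\kappa^Y(\theta)-\alpha\log(1+u).$$
Differentiate this identity in a direction $v\in\ker K'(\theta)$ and let
$u\to\infty$. We obtain
\begin{equation}\label{orth}
\la v,\kappa_1^Y(\theta)\ra=0\qquad\mbox{for all }v\in\ker\chi''(\theta).
\end{equation}
If the kernel is not zero, the constancy of the rank provides locally a
smooth nonvanishing vector field $v$ with $\chi''v=0$. Differentiating
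$\chi''(v,v)=0$ gives $\chi'''(v,v,\cdot)=0$. Differentiating $\chi''v=0$
along $v$ then shows that $\partial_vv$ also lies in the kernel. Finally,
differentiating (\ref{orth}) along $v$ gives $\kappa_2^Y(v,v)=0$. Thus $Y$
is concentrated on a hyperplane, contrary to the assumption on its
support.

Therefore $K'=\mathrm{Id}$, and $K(\theta)=\sigma+\theta$ for some
$\sigma\in\overline{\cP}$. By (\ref{c0}), $\chi(\theta)$ differs by a
constant from $\ell(m)=-\log\det(\sigma+\theta)$. The measure
$\nu(dx)=e^{\la\sigma,x\ra}P(X\in dx)$ thus satisfies (\ref{gam}) with
$q=1$.

\smallskip
\noindent{\it (iii) implies (i).} Put $q=n'/2$ and
$\rho=d\mu_{n+n'}/d\mu_n$. By (\ref{ratio}), $0<\rho\leq c\Delta^q$. Let
$X$ and $Y$ be independent, both with law $W_{n,e}$. With respect to their
joint law, the laws with degrees of freedom $(n+n',n)$ and $(n,n+n')$ have
densities $\rho(X)$ and $\rho(Y)$. The pair $(S,V)$ determines $(X,Y)$ and
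has a product law in all three cases. In the last two, $S$ has the same
law. Hence, almost surely,
$$\rho(X)=f(S)f_1(V),\qquad\rho(Y)=f(S)f_2(V),$$
with the same function $f$. We apply Lemma \ref{mom} to $\rho(X)$,
$\rho(Y)$ and $f(S)$, tilting by $e^{-\la\theta,S\ra}$ with
$\theta\in\cP$. Since $E_\theta\rho(X)=\det(e+\theta)^{-q}$, the Laplace
transforms show that $\rho^j\mu_n\propto\mu_{n+jn'}$ for every $j$. By
(\ref{ratio}), for some constants $c_j$ and almost all $x$,
$$c_j\,\rho(x)=E\big((\det M)^{jq}\mid\pi(M)=x\big)^{1/j}.$$
The right side tends to $\Delta(x)^q$ as $j\to\infty$. Hence
$\rho\propto\Delta^q$, and $\nu=\mu_n$ satisfies (\ref{gam}).

\smallskip
\noindent{\it (iv) implies (i).} Again put $q=n'/2$. By uniqueness of
Laplace transforms, a statistic whose law does not depend on $K$ is
independent of $S$. Thus, for $s\geq0$,
\begin{equation}\label{wilks}
(\Delta^s\mu_n)*\mu_{n'}=c(s)\,\Delta^s\mu_{n+n'},
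\end{equation}
where $c(s)$ is the moment of order $s$ of $\Delta(X)/\Delta(S)$. Let $f$
be continuous with compact support in $\cQ$. We integrate $f\Delta^{-s}$
against (\ref{wilks}) and use the fact that $\mu_{n'}$ is homogeneous of
degree $dq$:
$$s^{dq}c(s)\int f\,d\mu_{n+n'}
=\iint f(x+y/s)\left(\frac{\Delta(x)}{\Delta(x+y/s)}\right)^s\mu_n(dx)\,\mu_{n'}(dy).$$
By concavity, the second factor in the integrand is at most
$\exp(-\la\ell'(x+y/s),y\ra)$. The integrand is therefore dominated by
$C\,\mathbf 1_{\{\tr x\leq C\}}e^{-\varepsilon\tr y}$, with positive
constants $C$ and $\varepsilon$ depending only on $f$. As $s\to\infty$, the
right side tends to
$$\iint f(x)\,e^{-\la\hat x^{-1},y\ra}\mu_{n'}(dy)\,\mu_n(dx)
=\int f\,\Delta^q\,d\mu_n.$$
Hence $\mu_{n+n'}\propto\Delta^q\mu_n$. Now (\ref{wilks}) with $s=jq$
becomes
$(\Delta^{jq}\mu_n)*\mu_{n'}\propto\Delta^{(j+1)q}\mu_n$. By induction on
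$j$, the measure $\nu=\mu_n$ satisfies (\ref{gam}).

\smallskip
\noindent{\it (v) implies (i).} The moments of $\Delta(X)\det K$ do not
depend on $K$. This is (\ref{gam}) for $\nu=\mu_n$ and $q=1$.

\smallskip
\noindent{\it (vi) implies (i).} As above, $\det M/\Delta(\pi(M))$ is
independent of $\pi(M)$. By (\ref{ratio}) we get
$\mu_{n+2j}\propto\Delta^j\mu_n$, which is again (\ref{gam}) for
$\nu=\mu_n$ and $q=1$. This completes the proof.
\end{pf}

\end{document}
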